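\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=2.8cm]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\setlist[enumerate]{label={(\roman*)},topsep=3pt}

\newcommand{\Id}{\operatorname{Id}}
\newcommand{\bs}{\boldsymbol}
\newcommand{\X}{\mathcal{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Ball}{\mathbb{B}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title{Sharp regularity results for the product space reformulation\\ of reduced dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

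\begin{document}
\maketitle

\begin{abstract}
A feasibility problem with $r$ sets can be recast as a two-set problem in the product of $r-1$ copies of the space, with one of the sets acting as coordinator. Campoy showed that super-regularity, linear regularity and strong regularity pass to the new pair, and deduced the local linear convergence of a parallel generalized Douglas--Rachford algorithm when all the sets are super-regular. We turn these implications into equivalences and add one for a property lying between linear and strong regularity. We find the optimal growth of the linear regularity modulus and the exact angle of the new pair, which we compare sharply with Pierra's. We then determine, for every choice of the parameters, exactly which sets must be super-regular to guarantee local convergence. The coordinator must be so only when the other projections are over-relaxed, and the other sets only when the projection onto the coordinator is not under-relaxed.

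\paragraph{\small MSC\,2020:} 47J25 $\cdot$ 49J53 $\cdot$ 49M27 $\cdot$ 65K10 $\cdot$ 90C26
\end{abstract}

\section{Introduction}

Given closed subsets $C_1,\ldots,C_r$ of a Euclidean space $\X$, with $r\geq2$, we consider the \emph{feasibility problem}
\begin{equation}\label{eq:FP}
\text{Find}\quad x^*\in C:=C_1\cap\cdots\cap C_r.
\end{equation}
Several projection algorithms, notably the \emph{Douglas--Rachford algorithm (DR)}, handle only two sets. They are usually applied to \eqref{eq:FP} through Pierra's reformulation \cite{Pierra} in $\X^r$. One copy of $\X$ can be saved by merging one of the sets, called the \emph{coordinator}, with the diagonal \cite{C22}. The resulting DR scheme lives in $\X^{r-1}$, so it has minimal lifting in the sense of \cite{MT23,Ryu}.

For nonconvex sets, local convergence results rest on two kinds of assumptions. Linear and strong regularity describe how the sets meet, while super-regularity limits the nonconvexity of each set; see, e.g., \cite{DP18,HL13,K06,LLM09,Phan16}. Their behavior under Pierra's reformulation is treated in \cite{DDHT21,LLM09}. Campoy \cite[Theorem~3.4]{C23} proved that the reduced reformulation inherits all three. Together with a theorem of Dao and Phan \cite[Corollary~5.12]{DP18}, this gave the local linear convergence of a parallel \emph{generalized Douglas--Rachford algorithm (gDR)} for super-regular sets \cite[Theorem~4.1]{C23}. The convergence rates, and their dependence on the coordinator, were left open there.

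Super-regularity is restrictive: it fails for a union of two crossing lines. It is known to be superfluous, under strong regularity, for averaged projections \cite{LLM09}, alternating projections \cite{DIL15} (see also \cite{NR16}) and under-relaxed alternating projections \cite[Theorem~5.11]{BPW14}. None of these methods involves over-relaxation or the final averaging step of gDR. For the full gDR family, the results we are aware of require every set to be super-regular.

The purpose of this work is to sharpen both theorems of \cite{C23}. We show that the reduced reformulation preserves each regularity property in both directions, including a variant of intrinsic transversality that we call \emph{intrinsic regularity}. We lower the factor $2\sqrt{r-1}$ in the estimate of the linear regularity modulus to the asymptotically optimal $\sqrt{2(r-1)}$. We also compute the angle of the reduced pair. Its squared sine is between $r/(r-1)$ and $r^2/(r-1)$ times that of Pierra's pair, and neither factor can be improved. This answers the question on rates for reduced averaged projections in the strongly regular case. On the algorithmic side, we find exactly which super-regularity assumptions gDR needs. The answer is crossed: whether one set of the pair must be super-regular depends only on the relaxation parameter of the \emph{other} set. For instance, one may reflect through $r-1$ arbitrary closed sets if the coordinator is super-regular and its projection is under-relaxed. For $r=2$ this also strengthens the two-set convergence result used in \cite{C23}.

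Section~\ref{sec:prelim} contains the background material and introduces intrinsic regularity. The reformulation is analyzed in Section~\ref{sec:prod}. In Section~\ref{sec:alg} we prove the convergence theorem and construct the examples showing that it is sharp. Section~\ref{sec:conc} closes the paper.

\section{Preliminaries}\label{sec:prelim}

All sets are nonempty and closed, and $\Ball(x;\delta)$ is the closed ball with center $x$ and radius $\delta$. We fix a point $\bar x\in C$. Sums without limits run over $i=1,\ldots,r$. A sequence converges \emph{$R$-linearly} to $x^*$, with rate $\eta\in[0,1[$, if $\|x_k-x^*\|=O(\eta^k)$.

\subsection{Projection mapping and normal cone}

The \emph{distance function} and the \emph{projector} of $A\subseteq\X$ are
\[
d_A(x):=\min_{a\in A}\|x-a\|,\qquad P_A(x):=\{a\in A:\|x-a\|=d_A(x)\}.
\]
The \emph{(limiting) normal cone} to $A$ at $a\in A$ is
\[
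N_A(a):=\Big\{\lim_{k\to\infty}\tau_k(x_k-a_k):\ \tau_k\geq0,\ x_k\to a,\ a_k\in P_A(x_k)\Big\}.
\]

\begin{fact}\label{f:normal}
The following hold.
\begin{enumerate}
\item The graph of $N_A$ is closed, and $x-a\in N_A(a)$ whenever $a\in P_A(x)$.
\item If $A$ is a finite union of closed sets, then every $u\in N_A(a)$ is normal at $a$ to one of those sets that contain $a$.
\end{enumerate}
\end{fact}
\begin{proof}
(i): See \cite[Chapter~6]{RW}. (ii): Pass to a subsequence along which all $a_k$ lie in the same set.
\end{proof}

\subsection{Regularity of sets}

\begin{definition}[Super-regularity \cite{LLM09}]
A set $A$ is \emph{super-regular} at $\bar x\in A$ if for every $\varepsilon>0$ there is $\delta>0$ such that
\[
\langle u,y-z\rangle\leq\varepsilon\|u\|\|y-z\|,\quad\forall y,z\in A\cap\Ball(\bar x;\delta),\ \forall u\in N_A(z).
\]
\end{definition}

Such sets are nearly convex in the following sense, as observed in \cite{LLM09}.

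\begin{fact}\label{f:near}
Let $A$ be super-regular at $\bar x$ and let $\varepsilon>0$. Then $d_A((1-t)p+tb)\leq\varepsilon\|p-b\|$ for all $t\in[0,1]$ and all $p,b\in A$ close enough to $\bar x$.
\end{fact}
\begin{proof}
Let $z:=(1-t)p+tb$ and $q\in P_A(z)$. Both $p$ and $b$ are within $2\|p-b\|$ of $q$. Super-regularity, used with $\varepsilon/2$, gives
\[
\|z-q\|^2=(1-t)\langle z-q,p-q\rangle+t\langle z-q,b-q\rangle\leq\varepsilon\|z-q\|\|p-b\|.\qedhere
\]
\end{proof}

\begin{definition}[Linear and strong regularity]
The family $\{C_1,\ldots,C_r\}$ is
\begin{enumerate}
\item \emph{linearly regular} around $\bar x$ if there is $\kappa\geq0$ with $d_C\leq\kappa\max_i d_{C_i}$ on a neighborhood of $\bar x$. The infimum of such $\kappa$ is the \emph{modulus} of the family, and is $+\infty$ if there is none;
\item \emph{strongly regular} at $\bar x$ if $\sum u_i=0$ with $u_i\in N_{C_i}(\bar x)$ forces $u_1=\cdots=u_r=0$.
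\end{enumerate}
\end{definition}

The \emph{angle} $\theta\in[0,\pi/2]$ of a pair $\{A,B\}$ at $\bar x\in A\cap B$ is defined by
\[
\cos\theta:=\max\{-\langle u,w\rangle:\ u\in N_A(\bar x),\ w\in N_B(\bar x),\ \|u\|,\|w\|\leq1\}.
\]
It is positive exactly when the pair is strongly regular. If $N_A(\bar x)\neq\{0\}$, minimizing over the length of $w$ shows that
\begin{equation}\label{eq:sin}
\sin^2\theta=\min\{\|u+w\|^2:\ u\in N_A(\bar x),\ \|u\|=1,\ w\in N_B(\bar x)\}.
\end{equation}

Without super-regularity, linear regularity does not even make alternating projections converge locally \cite[Section~6]{DIL15}. Drusvyatskiy, Ioffe and Lewis use instead the hypothesis of the next result, known as \emph{intrinsic transversality}.

\begin{fact}\label{f:DIL}
Let $\bar x\in A\cap B$. Suppose there is $t>0$ such that, for all $a\in A\setminus B$ and $b\in B\setminus A$ near $\bar x$, the vector $e:=(b-a)/\|b-a\|$ satisfies $\max\{d_{N_A(a)}(e),d_{N_B(b)}(-e)\}\geq t$. Then $\{A,B\}$ is linearly regular around $\bar x$, and alternating projections started near $\bar x$ converge $R$-linearly to a point of $A\cap B$.
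\end{fact}
\begin{proof}
See \cite[Theorems~6.1 and~6.2]{DIL15}.
\end{proof}

We shall work with the following variant, which is suited to product spaces and to relaxed projections.

\begin{definition}[Intrinsic regularity]
The family $\{C_1,\ldots,C_r\}$ is \emph{intrinsically regular} at $\bar x$ if for every $\varepsilon>0$ there are $M,\delta>0$ such that
\begin{equation}\label{eq:intr}
\sum\langle u_i,c_r-c_i\rangle\leq\Big(M\Big\|\sum u_i\Big\|+\varepsilon\sum\|u_i\|\Big)\Delta,
\qquad \Delta:=\max_{i,l}\|c_i-c_l\|,
\end{equation}
for all $c_i\in C_i\cap\Ball(\bar x;\delta)$ and $u_i\in N_{C_i}(c_i)$.
\end{definition}

Replacing the base point $c_r$ by another $c_l$ changes the left-hand side by at most $\|\sum u_i\|\Delta$. The property is therefore independent of the order of the sets.

\begin{lemma}\label{l:intr}
The following hold.
\begin{enumerate}
\item If the family is strongly regular at $\bar x$, there is $\gamma>0$ such that $\|\sum u_i\|\geq\gamma\sum\|u_i\|$ for all $c_i\in C_i$ near $\bar x$ and all $u_i\in N_{C_i}(c_i)$. In particular, it is intrinsically regular at $\bar x$.
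\item If the family is linearly regular around $\bar x$ and every $C_i$ is super-regular at $\bar x$, then it is intrinsically regular at $\bar x$.
\item If every $C_i$ is a finite union of polyhedra, then the family is intrinsically regular at $\bar x$.
\item An intrinsically regular pair satisfies the hypothesis of Fact~\ref{f:DIL}.
\end{enumerate}
\end{lemma}
\begin{proof}
(i): If no such $\gamma$ existed, we could normalize $\sum\|u_i\|=1$, pass to the limit using Fact~\ref{f:normal}(i), and contradict strong regularity. The left-hand side of \eqref{eq:intr} is at most $\Delta\sum\|u_i\|$, so $M=1/\gamma$ works.

(ii): Let $\kappa$ be larger than the modulus and take $q\in P_C(c_r)$. For small $\delta$ we have $\|q-c_r\|\leq\kappa\Delta$, and so $\|q-c_i\|\leq(\kappa+1)\Delta$. Super-regularity, used with $\varepsilon/(\kappa+1)$, gives
\[
\sum\langle u_i,c_r-c_i\rangle=\Big\langle\sum u_i,c_r-q\Big\rangle+\sum\langle u_i,q-c_i\rangle
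\leq\kappa\Delta\Big\|\sum u_i\Big\|+\varepsilon\Delta\sum\|u_i\|.
\]

(iii): Polyhedra containing $\bar x$ are super-regular, being convex, and form linearly regular families by Hoffman's bound \cite{Hoffman}. So (ii) applies to each of the finitely many ways of choosing one piece through $\bar x$ from every $C_i$. The remaining pieces miss a neighborhood of $\bar x$. Take the largest $M$ and a small enough $\delta$, and use Fact~\ref{f:normal}(ii).

(iv): Take $M$ corresponding to $\varepsilon=1/4$. If $u\in N_A(a)$ and $w\in N_B(b)$ satisfy $\|u-e\|<t$ and $\|w+e\|<t$, then \eqref{eq:intr} gives $1-t\leq2Mt+(1+t)/2$. This is false for small $t$.
\end{proof}

\section{Sharp regularity under the reformulation with reduced dimension}\label{sec:prod}

Put $m:=r-1$, give $\X^m$ the product inner product, and let $\bs j(x):=(x,\ldots,x)\in\X^m$. The reformulation of \cite{C22} with coordinator $C_r$ is the pair
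\begin{equation}\label{eq:BK}
\bs B:=C_1\times\cdots\times C_m,\qquad \bs K:=\bs j(C_r).
\end{equation}
Clearly $\bs B\cap\bs K=\bs j(C)$. We write $\bar{\bs x}:=\bs j(\bar x)$.

\begin{fact}\label{f:prod}
Let $\bs z=(z_1,\ldots,z_m)\in\X^m$ and $q:=\frac1m\sum_{i=1}^m z_i$.
\begin{enumerate}
\item $d^2_{\bs j(E)}(\bs z)=m\,d_E^2(q)+\|\bs z-\bs j(q)\|^2$ for every closed $E\subseteq\X$.
\item $P_{\bs B}(\bs z)=\prod_{i=1}^mP_{C_i}(z_i)$ and $P_{\bs K}(\bs z)=\bs j(P_{C_r}(q))$.
\item If $c_i\in C_i$ for all $i$, then
\[
N_{\bs B}(c_1,\ldots,c_m)=\prod_{i=1}^mN_{C_i}(c_i),\qquad
N_{\bs K}(\bs j(c_r))=\Big\{\bs w\in\X^m:\sum_{i=1}^m w_i\in N_{C_r}(c_r)\Big\}.
\]
\end{enumerate}
\end{fact}
\begin{proof}
Item (i) is the Pythagorean theorem. For (ii) and (iii) see \cite[Proposition~4.3]{C22} and \cite[Lemma~3.3]{C23}.
\end{proof}

For $\ell\in\{1,\ldots,r\}$, let $\theta_\ell$ be the angle at $\bar{\bs x}$ of the pair obtained with $C_\ell$ as coordinator. Let $\theta_0$ be the corresponding angle of Pierra's pair, which is the pair \eqref{eq:BK} associated with the $r+1$ sets $C_1,\ldots,C_r,\X$. For $\ell\in\{0,1,\ldots,r\}$ we define
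\begin{equation}\label{eq:sigma}
\sigma_\ell:=\inf\Big\{\Big\|\sum u_i\Big\|^2:\ u_i\in N_{C_i}(\bar x),\ \sum_{i\neq\ell}\|u_i\|^2=1\Big\}.
\end{equation}
The number $\sigma_0^{-1/2}$ is the condition modulus of Lewis, Luke and Malick \cite{LLM09}. In $\sigma_\ell$ with $\ell\geq1$, the normal to the coordinator is left out of the normalization.

The next lemma transfers normal vectors in both directions.

\begin{lemma}\label{l:transfer}
Let $c_i\in C_i$ for all $i$, and let $\bs u=(u_1,\ldots,u_m)\in N_{\bs B}(c_1,\ldots,c_m)$.
\begin{enumerate}
\item For every $\bs w\in N_{\bs K}(\bs j(c_r))$ there is $u_r\in N_{C_r}(c_r)$ with
\[
\Big\|\sum u_i\Big\|\leq\sqrt m\,\|\bs u+\bs w\|,\qquad\sum\|u_i\|\leq\sqrt m\,(\|\bs u\|+\|\bs w\|).
\]
\item For every $u_r\in N_{C_r}(c_r)$ there is $\bs w\in N_{\bs K}(\bs j(c_r))$ with
\[
\Big\|\sum u_i\Big\|=\sqrt m\,\|\bs u+\bs w\|,\qquad\|\bs u\|+\|\bs w\|\leq3\sum\|u_i\|.
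\]
\end{enumerate}
\end{lemma}
\begin{proof}
In (i) take $u_r:=\sum_{i=1}^m w_i$, and in (ii) take $\bs w:=\bs j\big(\frac1m\sum u_i\big)-\bs u$. These are normal vectors by Fact~\ref{f:prod}(iii). The estimates follow from the Cauchy--Schwarz and triangle inequalities.
\end{proof}

We can now state our first main result. The implications from the original sets to $\{\bs B,\bs K\}$ in (i), (ii) and (iv) are due to Campoy \cite[Theorem~3.4]{C23}, and the formula for $\theta_0$ goes back to \cite{LLM09}.

\begin{theorem}\label{th:reg}
Let $C_1,\ldots,C_r\subseteq\X$ be closed sets with a common point $\bar x$.
\begin{enumerate}
\item $\bs B$ is super-regular at $\bar{\bs x}$ if and only if $C_1,\ldots,C_{r-1}$ are super-regular at $\bar x$. Likewise, $\bs K$ is super-regular at $\bar{\bs x}$ if and only if $C_r$ is super-regular at $\bar x$.
\item The moduli $\kappa$ of $\{C_1,\ldots,C_r\}$ at $\bar x$ and $\widehat\kappa$ of $\{\bs B,\bs K\}$ at $\bar{\bs x}$ satisfy
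\begin{equation}\label{eq:kappa}
\kappa\leq\widehat\kappa\leq\sqrt{1+2(r-1)(\kappa^2+1)}.
\end{equation}
In particular, one family is linearly regular if and only if the other is.
\item $\{\bs B,\bs K\}$ is intrinsically regular at $\bar{\bs x}$ if and only if $\{C_1,\ldots,C_r\}$ is so at $\bar x$.
\item $\{\bs B,\bs K\}$ is strongly regular at $\bar{\bs x}$ if and only if $\{C_1,\ldots,C_r\}$ is so at $\bar x$.
\item Suppose that at least two of the cones $N_{C_i}(\bar x)$ differ from $\{0\}$, and let $\ell\in\{1,\ldots,r\}$. Then $\sin^2\theta_\ell=\sigma_\ell/(r-1)$, $\sin^2\theta_0=\sigma_0/r$, and
\begin{equation}\label{eq:angles}
\frac{r}{r-1}\sin^2\theta_0\leq\sin^2\theta_\ell\leq\frac{r^2}{r-1}\sin^2\theta_0\cos^2\theta_0.
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
(i): The ``if'' parts are \cite[Theorem~3.4(i)--(ii)]{C23}. Conversely, let $y,z\in C_i$ be near $\bar x$ and let $u\in N_{C_i}(z)$. If $i<r$, apply the super-regularity of $\bs B$ to the vectors obtained from $\bar{\bs x}$, $\bar{\bs x}$ and $0$ by placing $y$, $z$ and $u$ in the $i$th coordinate. If $i=r$, apply that of $\bs K$ to $\bs j(y)$, $\bs j(z)$ and $\bs j(u)$.

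(ii): At a point $\bs j(x)$, the function $d_{\bs B\cap\bs K}$ equals $\sqrt m\,d_C(x)$, while $d_{\bs B}$ and $d_{\bs K}$ are at most $\sqrt m\max_i d_{C_i}(x)$. Hence $\kappa\leq\widehat\kappa$.

For the upper bound, let $\kappa<\kappa_1<\infty$. Let $\bs z$ be close to $\bar{\bs x}$, with mean $q$, and set
\[
s:=\max\{d_{\bs B}(\bs z),d_{\bs K}(\bs z)\},\qquad t:=\|\bs z-\bs j(q)\|.
\]
Choose $c_i\in P_{C_i}(z_i)$ for $i<r$, and $c_r\in P_{C_r}(q)$. Fact~\ref{f:prod}(i) gives $t^2+m\|c_r-q\|^2\leq s^2$, so
\[
\sum\|c_i-q\|^2\leq(s+t)^2+\|c_r-q\|^2\leq2s^2+2st\leq4s^2.
\]
Let $\Ball(p;R)$ be the smallest ball containing $c_1,\ldots,c_r$. Its center is a convex combination $p=\sum\omega_ic_i$ in which $\|c_i-p\|=R$ whenever $\omega_i>0$. We may assume that all $\omega_i\leq1/2$. Indeed, if $R=0$ we take $\omega_i=1/r$, and if $R>0$ this follows from
\[
\omega_iR=\Big\|\sum_{l\neq i}\omega_l(c_l-p)\Big\|\leq(1-\omega_i)R.
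\]
Therefore $R^2+\|p-q\|^2=\sum\omega_i\|c_i-q\|^2\leq2s^2$. The point $p$ is close to $\bar x$ and within $R$ of every $C_i$, so
\[
d_C^2(q)\leq(\kappa_1R+\|p-q\|)^2\leq2(\kappa_1^2+1)s^2.
\]
It follows that $d^2_{\bs B\cap\bs K}(\bs z)=t^2+m\,d_C^2(q)\leq\big(1+2m(\kappa_1^2+1)\big)s^2$. Now let $\kappa_1\downarrow\kappa$.

(iii): Write $\bs b:=(c_1,\ldots,c_m)$ and $\bs k:=\bs j(c_r)$. For the pair $\{\bs B,\bs K\}$, inequality \eqref{eq:intr} reads
\begin{equation}\label{eq:intrpair}
\langle\bs u,\bs k-\bs b\rangle\leq\big(M\|\bs u+\bs w\|+\varepsilon(\|\bs u\|+\|\bs w\|)\big)\|\bs k-\bs b\|.
\end{equation}
The left-hand sides of \eqref{eq:intr} and \eqref{eq:intrpair} coincide, and $\Delta/2\leq\|\bs k-\bs b\|\leq\sqrt m\,\Delta$. By Lemma~\ref{l:transfer}(i), inequality \eqref{eq:intr} with constants $(M,\varepsilon)$ implies \eqref{eq:intrpair} with constants $(2\sqrt mM,2\sqrt m\varepsilon)$. By Lemma~\ref{l:transfer}(ii), inequality \eqref{eq:intrpair} with $(M,\varepsilon)$ implies \eqref{eq:intr} with $(M,3\sqrt m\varepsilon)$, after reducing $\delta$.

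(iv): Take all $c_i=\bar x$. A relation $\sum u_i=0$ is nontrivial exactly when $\bs u\neq0$, and the same holds for a relation $\bs u+\bs w=0$. By Lemma~\ref{l:transfer}, a given $\bs u\in N_{\bs B}(\bar{\bs x})$ extends to a relation of the first kind if and only if it extends to one of the second.

(v): By assumption, each constraint set in \eqref{eq:sigma} contains a tuple with a single nonzero entry. So all the infima are at most $1$, and they are attained by coercivity. Lemma~\ref{l:transfer} and \eqref{eq:sin} give $\sin^2\theta_r=\sigma_r/m$. Reordering the sets gives the formula for $\theta_\ell$, and appending $\X$ gives that for $\theta_0$. Thus \eqref{eq:angles} is equivalent to
\begin{equation}\label{eq:sigmas}
\sigma_0\leq\sigma_\ell\leq\sigma_0(r-\sigma_0).
\end{equation}
By homogeneity,
\begin{equation}\label{eq:hom}
\Big\|\sum v_i\Big\|^2\geq\sigma_0\sum\|v_i\|^2,\quad\forall v_i\in N_{C_i}(\bar x),
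\end{equation}
which proves the first inequality in \eqref{eq:sigmas}. The second is clear if $\sigma_0=1$, so assume $\sigma_0<1$. Let $(u_i)$ attain $\sigma_0$, and put $U:=\sum u_i$ and $\tau:=\|u_\ell\|^2$. Note that $\tau<1$, since $\tau=1$ would give $\sigma_0=1$.

Inequality \eqref{eq:hom} holds when $u_\ell$ is replaced by $(1+t)u_\ell$ with $t>-1$, and it is an equality at $t=0$. Differentiating at $t=0$ gives $\langle U,u_\ell\rangle=\sigma_0\tau$. Testing $\sigma_\ell$ with the tuple corresponding to $t=-\sigma_0$, we get
\[
\sigma_\ell\leq\frac{\|U-\sigma_0u_\ell\|^2}{1-\tau}=\sigma_0\,\frac{1-\sigma_0\tau}{1-\tau}.
\]
Finally, the Cauchy--Schwarz inequality yields
\[
\sigma_0-2\sigma_0\tau+\tau=\|U-u_\ell\|^2\leq(r-1)(1-\tau).
\]
This rearranges to $1-\sigma_0\tau\leq(r-\sigma_0)(1-\tau)$, and \eqref{eq:sigmas} follows.
\end{proof}

\begin{remark}
Theorem~\ref{th:reg}(ii)--(iii), Lemma~\ref{l:intr} and Fact~\ref{f:DIL} show that, for any number of sets,
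\[
\text{strongly regular}\ \Longrightarrow\ \text{intrinsically regular}\ \Longrightarrow\ \text{linearly regular}.
\]
The last two properties coincide for super-regular sets.
\end{remark}

The proof in \cite{C23} gives $\widehat\kappa\leq1+2\kappa\sqrt{r-1}$. The bound \eqref{eq:kappa} is smaller for every finite $\kappa\geq1$, and $\kappa\geq1$ unless $\bar x$ is interior to $C$. We check next that its leading factor, and the factors in \eqref{eq:angles}, are optimal.

\begin{proposition}\label{p:sharp}
The following hold.
\begin{enumerate}
\item For every $r\geq3$ there are families of subspaces along which $\kappa\to\infty$ and $\widehat\kappa/\kappa\to\sqrt{2(r-1)}$.
\item For every $r\geq2$, the ratio $\sin^2\theta_r/\sin^2\theta_0$, taken over strongly regular families of $r$ hyperplanes of $\R^r$, has minimum $r/(r-1)$ and supremum $r^2/(r-1)$.
\end{enumerate}
\end{proposition}
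\begin{proof}
We take $\bar x=0$ throughout.

(i): In $\R^2$, let $C_1$ and $C_2$ be the lines spanned by $(\cos\varphi,\sin\varphi)$ and $(\cos\varphi,-\sin\varphi)$, where $0<\varphi\leq\pi/4$. Let the other sets be $\R^2$. Then $\max_i d_{C_i}(\xi)=|\xi_1|\sin\varphi+|\xi_2|\cos\varphi$, so $\kappa=1/\sin\varphi$. Put $t:=\tan(\varphi/2)$ and
\[
\bs z:=\big((1,t),(1,-t),(1,0),\ldots,(1,0)\big).
\]
Since $\sin\varphi-t\cos\varphi=t$, we have $d_{\bs B}(\bs z)=d_{\bs K}(\bs z)=\sqrt2\,t$, while $d_{\bs B\cap\bs K}(\bs z)\geq\sqrt m$. By homogeneity, $\widehat\kappa\geq\sqrt{m/2}\,(1+\cos\varphi)\kappa$. Let $\varphi\downarrow0$ and use \eqref{eq:kappa}.

(ii): The ratio equals $(r/m)\sigma_r/\sigma_0$ and lies between the stated values by \eqref{eq:angles}. The coordinate hyperplanes have $\sigma_0=\sigma_r=1$, which gives the minimum.

For the supremum, take orthonormal $e,e'\in\R^r$ and affinely independent $f_1,\ldots,f_m\in\{e,e'\}^\perp$ with zero sum. For $t>0$ let $C_i:=g_i^\perp$, where
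\[
g_i:=e+f_i\quad(i<r),\qquad g_r:=-me+te'.
\]
These vectors are linearly independent, so the family is strongly regular. Since $\sum g_i=te'$, we have $\sigma_r\to0$ as $t\downarrow0$. Let $u_i=s_ig_i$ attain $\sigma_r$. The coefficients $s_i$ stay bounded as $t\downarrow0$. Every cluster point satisfies $\sum_{i<r}(s_i-s_r)g_i=0$, and hence has all its entries equal. By \eqref{eq:hom},
\[
\frac{\sigma_r}{\sigma_0}\geq1+\|u_r\|^2\longrightarrow1+\frac{m^2}{m+\sum_{i<r}\|f_i\|^2}.
\]
This limit is arbitrarily close to $r$ when the $f_i$ are short.
\end{proof}

\section{Application to projection algorithms}\label{sec:alg}

Let $\lambda,\mu\in{]0,2]}$ and $\alpha\in{]0,1[}$. The parallel gDR algorithm with reduced lifting of \cite{C23} starts from $x_{1,0},\ldots,x_{r-1,0}\in\X$ and iterates
\begin{equation}\label{eq:alg}
\left\lfloor
\begin{array}{l}
p_k\in P_{C_r}\Big(\frac1{r-1}\sum_{i=1}^{r-1}x_{i,k}\Big),\\[3pt]
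\text{for } i=1,\ldots,r-1:\\
\quad y_{i,k}=(1-\lambda)x_{i,k}+\lambda p_k,\\
\quad b_{i,k}\in P_{C_i}(y_{i,k}),\\
\quad x_{i,k+1}=(1-\alpha)x_{i,k}+\alpha\big((1-\mu)y_{i,k}+\mu b_{i,k}\big).
\end{array}\right.
\end{equation}
Thus $\lambda$ relaxes the projection onto the coordinator and $\mu$ relaxes the other projections. Nearest points may be selected arbitrarily.

\begin{theorem}[Linear convergence under minimal super-regularity]\label{th:conv}
Let $C_1,\ldots,C_r\subseteq\X$ be closed sets with a common point $\bar x$, and let $\lambda,\mu\in{]0,2]}$ and $\alpha\in{]0,1[}$. Assume that
\begin{enumerate}[label=(\alph*)]
\item if $\lambda\geq1$, then $C_1,\ldots,C_{r-1}$ are super-regular at $\bar x$;
\item if $\mu>1$, then $C_r$ is super-regular at $\bar x$.
\end{enumerate}
Assume also one of the following:
\begin{enumerate}
\item $\{C_1,\ldots,C_r\}$ is strongly regular at $\bar x$;
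\item $\min\{\lambda,\mu\}<2$ and $\{C_1,\ldots,C_r\}$ is intrinsically regular at $\bar x$.
\end{enumerate}
Then, for all starting points close enough to $\bar x$, the sequences $\{x_{i,k}\}_{k\in\N}$ generated by \eqref{eq:alg} converge $R$-linearly to a common limit $x^*\in C$.
\end{theorem}

By Lemma~\ref{l:intr}(ii), this contains the local statement of \cite[Theorem~4.1]{C23}, where every set is super-regular. The sets now required to be super-regular are
\[
\begin{array}{c|cc}
 & \mu\leq1 & \mu>1\\ \hline
\lambda<1 & \text{none} & C_r\\
\lambda\geq1 & C_1,\ldots,C_{r-1} & C_1,\ldots,C_r
\end{array}
\]
and Theorem~\ref{th:sharp} will show that no set can be removed from any entry.

\begin{proof}
Write $A:=\bs K$ and $B:=\bs B$, and drop the boldface for points of $\X^m$. By Theorem~\ref{th:reg}, $B$ is super-regular at $\bar x$ if $\lambda\geq1$, and $A$ is so if $\mu>1$. The pair is strongly regular under (i) and intrinsically regular under (ii). In both cases it is linearly regular.

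By Fact~\ref{f:prod}(ii), an iteration takes $x$ to $x^+$ according to
\begin{gather*}
a\in P_A(x),\quad u:=a-x,\quad y:=x+\lambda u,\quad b\in P_B(y),\quad v:=b-y,\\
w:=\lambda u+\mu v,\quad x^+:=x+\alpha w.
\end{gather*}
A superscript $+$ marks the quantities of the next iteration. We have $-u\in N_A(a)$ and $-v\in N_B(b)$. Moreover,
\begin{equation}\label{eq:rho}
\rho:=\|u\|+\|v\|\leq4d_{A\cap B}(x)\leq4\|x-\bar x\|.
\end{equation}
Since $\|w\|\leq2\rho$ and $\|u^+\|\leq\|a-x^+\|$, the points $a,y,b,x^+,a^+$ lie within $O(\rho)$ of $x$. The symbols $O$ and $o$ refer to $x\to\bar x$ and are uniform in the selection of nearest points.

\medskip
\emph{Step 1. There is $\gamma>0$ such that $\|w\|\geq\gamma\rho$ for all $x$ near $\bar x$.}

Under (i), apply Lemma~\ref{l:intr}(i) to the normals $-\lambda u$ and $-\mu v$. Under (ii), the number $\nu:=\lambda+\mu-\lambda\mu$ is positive, and
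\[
b-a=v-(1-\lambda)u=(w-\nu u)/\mu,\qquad\|b-a\|\leq\rho.
\]
Given $\varepsilon>0$, inequality \eqref{eq:intr} for the same two normals gives, for $x$ near $\bar x$,
\[
\frac\lambda\mu\big(\nu\|u\|^2-\langle u,w\rangle\big)=\langle-\lambda u,b-a\rangle\leq(M\|w\|+2\varepsilon\rho)\rho.
\]
Suppose that $\|w\|/\rho\to0$ along some sequence with $x\to\bar x$ and $\rho>0$. Since $\big|\lambda\|u\|-\mu\|v\|\big|\leq\|w\|$, we get $\|u\|/\rho\to\mu/(\lambda+\mu)$. Dividing the last display by $\rho^2$ gives $\lambda\mu\nu/(\lambda+\mu)^2\leq2\varepsilon$ in the limit. This is false for small $\varepsilon$.

\medskip
\emph{Step 2. There are a function $V=V(x,a,b)$ and constants $k_1,k_2,k_3>0$ such that, for $x$ near $\bar x$,}
\begin{equation}\label{eq:lyap}
k_1\rho^2\leq V\leq k_2\rho^2,\qquad V^+\leq V-k_3\rho^2+o(\rho^2).
\end{equation}

\emph{Case 1: $\lambda<1$.} Take
\[
V:=\lambda(1-\lambda)\|u\|^2+\mu\|v\|^2,
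\]
which is comparable to $\rho^2$. Put $h:=x^+-x$, $d:=a^+-a$ and $g:=y^+-y=(1-\lambda)h+\lambda d$. Then $u^+=u+d-h$ and
\begin{equation}\label{eq:g}
\|g\|^2+\lambda(1-\lambda)\|d-h\|^2=(1-\lambda)\|h\|^2+\lambda\|d\|^2.
\end{equation}
Define
\begin{align*}
D&:=(1-\lambda)\|h\|^2+\lambda\big(\|d\|^2-2\langle u^+,d\rangle\big),\\
E&:=(1-\lambda)\|h\|^2+\lambda\big(\|d\|^2+2\langle u,d\rangle\big).
\end{align*}
The two factors multiplying $\lambda$ equal $\|a-x^+\|^2-\|a^+-x^+\|^2$ and $\|a^+-x\|^2-\|a-x\|^2$. They are nonnegative because $a^+$ and $a$ are nearest points. Hence
\[
D,E\geq(1-\lambda)\|h\|^2,\qquad\text{and also}\qquad D+E=2\langle h,g\rangle.
\]
We have $\|v^+\|\leq\|b-y^+\|=\|v-g\|$ and $\mu v=h/\alpha-\lambda u$. Using \eqref{eq:g}, we obtain
\begin{align}
V^+-V&\leq\lambda(1-\lambda)\big(2\langle u,d-h\rangle+\|d-h\|^2\big)+2\lambda\langle u,g\rangle-\tfrac2\alpha\langle h,g\rangle+\mu\|g\|^2\notag\\
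&=E-\tfrac1\alpha(D+E)+(\mu-1)\|g\|^2.\label{eq:case1}
\end{align}
We claim that $(\mu-1)\|g\|^2\leq D+o(\rho^2)$. This is trivial if $\mu\leq1$. If $\mu>1$, then $A$ is super-regular, so
\[
\langle u^+,d\rangle=\langle-u^+,a-a^+\rangle\leq o(\rho^2).
\]
Then \eqref{eq:g} gives $\|g\|^2\leq D+o(\rho^2)$, and the claim follows from $\mu-1\leq1$. Consequently,
\[
V^+-V\leq-\big(\tfrac1\alpha-1\big)(D+E)+o(\rho^2)\leq-2\alpha(1-\alpha)(1-\lambda)\|w\|^2+o(\rho^2).
\]
Together with Step~1, this proves \eqref{eq:lyap}.

\smallskip
\emph{Case 2: $\lambda\geq1$ and $\mu\leq1$.} Here $B$ is super-regular. For a constant $Q>0$ to be chosen, take
\[
V:=\lambda d_A^2(x)+Q\,d_B^2(x).
\]
Let $p\in P_B(x)$ and $e:=p-x$. Since $\|e\|\leq\|b-x\|\leq2\rho$ and $\|v\|\leq\|e\|+\lambda\|u\|$, the function $V$ is comparable to $\rho^2$. Note that $b-x=w+(1-\mu)v$. Super-regularity gives $\langle v,b-p\rangle\leq o(\rho^2)$, that is,
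\[
\langle v,w\rangle\leq\langle v,e\rangle-(1-\mu)\|v\|^2+o(\rho^2).
\]
From $d_A(x^+)\leq\|u-\alpha w\|$ and $\lambda u=w-\mu v$ we get
\[
\lambda d_A^2(x^+)\leq\lambda\|u\|^2-\alpha(2-\alpha\lambda)\|w\|^2+2\alpha\mu\langle v,w\rangle.
\]
Next, $(1-\alpha)p+\alpha b-x^+=(1-\alpha)e+\alpha(1-\mu)v$. So Fact~\ref{f:near} and the convexity of $\|\cdot\|^2$ give
\[
d_B^2(x^+)\leq(1-\alpha)\|e\|^2+\alpha(1-\mu)^2\|v\|^2+o(\rho^2).
\]
Combining these three estimates with $2\mu\langle v,e\rangle-Q\|e\|^2\leq\mu^2\|v\|^2/Q$ yields
\[
V^+-V\leq-\alpha(2-\alpha\lambda)\|w\|^2+\alpha\frac{(\mu-Q(1-\mu))^2}{Q}\|v\|^2+o(\rho^2).
\]
If $\mu<1$, the choice $Q=\mu/(1-\mu)$ makes the fraction vanish. If $\mu=1$, the fraction is $1/Q$, and we choose $Q$ with $1/Q\leq(2-\alpha\lambda)\gamma^2/2$. Since $\alpha\lambda<2$, Step~1 gives \eqref{eq:lyap} in both situations.

\smallskip
\emph{Case 3: $\lambda\geq1$ and $\mu>1$.} Both sets are super-regular, and we use the Fej\'er-type argument of \cite{DP18,HL13,Phan16}. Take $V:=d_{A\cap B}^2(x)$, which is comparable to $\rho^2$ by \eqref{eq:rho} and linear regularity. For $q\in P_{A\cap B}(x)$,
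\[
\|y-q\|^2=\|x-q\|^2-\lambda(2-\lambda)\|u\|^2+2\lambda\langle-u,q-a\rangle\leq V+o(\rho^2).
\]
In the same way, $z:=y+\mu v$ satisfies $\|z-q\|^2\leq\|y-q\|^2+o(\rho^2)$. Since $x^+=(1-\alpha)x+\alpha z$ and $z-x=w$,
\[
V^+\leq\|x^+-q\|^2\leq V-\alpha(1-\alpha)\|w\|^2+o(\rho^2),
\]
and Step~1 again gives \eqref{eq:lyap}.

\medskip
\emph{Step 3. Conclusion.} By \eqref{eq:lyap}, there are $\delta,L>0$ and $\eta\in{]0,1[}$ such that
\[
V_{k+1}\leq\eta^2V_k\quad\text{and}\quad\|x_{k+1}-x_k\|\leq L\sqrt{V_k}\qquad\text{whenever }x_k\in\Ball(\bar x;\delta).
\]
By \eqref{eq:rho}, we have $\|x_0-\bar x\|+L\sqrt{V_0}/(1-\eta)\leq\delta$ when $x_0$ is close enough to $\bar x$. Induction then shows that all iterates lie in $\Ball(\bar x;\delta)$ and that $\|x_{k+1}-x_k\|\leq L\sqrt{V_0}\,\eta^k$. Thus $\{x_k\}$ converges $R$-linearly. Since $\rho_k\to0$, the points $a_k\in A$ and $b_k\in B$ have the same limit, which therefore belongs to $A\cap B=\bs j(C)$.
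\end{proof}

\begin{remark}
The functions $V$ of Cases~1 and~2 were suggested by the classical convexity of $\|\cdot\|^2-d_A^2$ for an arbitrary closed set $A$. It allows one to read the iteration as a damped difference-of-convex method, for which descent estimates appear in \cite[Proposition~2.3]{Niu26}, or as a generalized conditional gradient method \cite{MF81}.
\end{remark}

Lemma~\ref{l:intr}(iii) gives a class of problems for which nothing needs to be checked about the intersection. If the sets are finite unions of polyhedra, as sparsity constraints are, then \eqref{eq:alg} converges locally linearly around \emph{every} solution when $\lambda<1$ and $\mu\leq1$. If the coordinator is a polyhedron, any $\mu\in{]0,2]}$ is allowed.

We turn to the \emph{reduced averaged projections method} of \cite{C23}. With coordinator $C_\ell$, it reads
\begin{equation}\label{eq:rap}
x_{k+1}\in P_{C_\ell}\Big(\frac1{r-1}\sum_{i\neq\ell}P_{C_i}(x_k)\Big).
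\end{equation}

\begin{corollary}[Rate of reduced averaged projections]\label{c:rap}
Let $\{C_1,\ldots,C_r\}$ be intrinsically regular at $\bar x$.
\begin{enumerate}
\item For $x_0$ close enough to $\bar x$, the sequence \eqref{eq:rap} converges $R$-linearly to a point of $C$.
\item Suppose that the family is strongly regular at $\bar x$, that its sets are super-regular there, and that at least two of the cones $N_{C_i}(\bar x)$ differ from $\{0\}$. Put
\[
\eta_\ell:=1-\frac{\sigma_\ell}{r-1}.
\]
Then, for each $\eta\in{]\eta_\ell,1[}$, the convergence has rate $\eta$ for all $x_0$ close enough to $\bar x$. If the sets are linear subspaces, this fails for every $\eta\in[0,\eta_\ell[$.
\end{enumerate}
\end{corollary}
\begin{proof}
We may take $\ell=r$. By Fact~\ref{f:prod}(ii), $\bs j(x_k)=\bs z_{2k}$, where $\{\bs z_k\}$ is a sequence of alternating projections onto $\bs B$ and $\bs K$.

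(i): Combine Theorem~\ref{th:reg}(iii), Lemma~\ref{l:intr}(iv) and Fact~\ref{f:DIL}.

(ii): By Theorem~\ref{th:reg}(v), $\eta_r=c^2$ with $c:=\cos\theta_r<1$. We argue as in \cite{LLM09}. For $k\geq1$, the vectors $\bs n:=\bs z_k-\bs z_{k+1}$ and $\bs n':=\bs z_{k+1}-\bs z_{k+2}$ are normal to different sets of the pair, and $\|\bs n'\|\leq\|\bs n\|$. Given $\varepsilon>0$, Fact~\ref{f:normal}(i) and super-regularity show that, near $\bar{\bs x}$,
\[
\|\bs n'\|^2=-\langle\bs n',\bs n\rangle+\langle\bs n',\bs z_k-\bs z_{k+2}\rangle\leq(c+\varepsilon)\|\bs n'\|\|\bs n\|.
\]
For small $\varepsilon$, the induction of Step~3 above gives the rate $(c+\varepsilon)^2$ for $\{x_k\}$.

For subspaces with $c>0$, choose unit vectors $\bs u\in\bs B^\perp$ and $\bs w\in\bs K^\perp$ with $\langle\bs u,\bs w\rangle=c$. By maximality, $P_{\bs K^\perp}\bs u=c\bs w$ and $P_{\bs B^\perp}\bs w=c\bs u$. Hence $\bs z:=\bs u-c\bs w$ is a nonzero point of $\bs K$ with $P_{\bs K}P_{\bs B}\bs z=c^2\bs z$. Its small multiples give sequences with rate exactly $\eta_r$.
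\end{proof}

\begin{remark}
Applied to $C_1,\ldots,C_r,\X$, Corollary~\ref{c:rap}(ii) returns the rate $\eta_0=1-\sigma_0/r$ of classical averaged projections \cite{LLM09}. By \eqref{eq:angles},
\[
\frac r{r-1}\leq\frac{1-\eta_\ell}{1-\eta_0}\leq\frac{r^2}{r-1},
\]
and both bounds are optimal by Proposition~\ref{p:sharp}(ii). Thus $\eta_\ell<\eta_0$ for \emph{every} coordinator, in agreement with the experiment in \cite[Section~4.1]{C23}. The best rate is obtained by choosing the coordinator with the largest $\sigma_\ell$.
\end{remark}

\subsection{Counterexamples}

We now show that each super-regularity assumption in Theorem~\ref{th:conv} is needed, for every value of the parameters. We build a periodic orbit and repeat it at all scales. Self-similar sets were used in this way in \cite[Section~6]{DIL15}, for a pair that is not strongly regular. Cycles of DR for a hyperplane and a two-point set were studied in \cite{BDL19}.

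\begin{theorem}[Necessity of the super-regularity assumptions]\label{th:sharp}
Let $r\geq2$, $\lambda,\mu\in{]0,2]}$, $\alpha\in{]0,1[}$ and $\ell\in\{1,\ldots,r\}$. Suppose that either $\ell<r$ and $\lambda\geq1$, or $\ell=r$ and $\mu>1$. Then there are closed subsets $C_1,\ldots,C_r$ of a Euclidean space such that
\begin{enumerate}
\item the family is strongly regular at $0\in C$;
\item $C_i$ is a convex polyhedral cone for every $i\neq\ell$;
\item every neighborhood of $0$ contains a nonconstant $2$-periodic orbit of \eqref{eq:alg}.
\end{enumerate}
Unless $\ell<r$ and $\lambda=1$, the sets in \textup{(ii)} can be taken to be hyperplanes and all projections along the orbits to be unique.
\end{theorem}

\begin{proof}
\emph{Case 1: $\ell<r$ and $\lambda>1$, or $\ell=r$ and $\mu>1$.} Let $n_1,\ldots,n_r$ be unit vectors of $\X=\R^r$. For $s\in\R$, let $T_s$ be the map on $\X^m$ given by one iteration of \eqref{eq:alg} for the hyperplanes $n_i^\perp$ ($i\neq\ell$) and $n_\ell^\perp+sn_\ell$. Then
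\[
T_s\bs x=L\bs x+s\bs t,
\]
where the linear map $L$ and the vector $\bs t$ depend continuously on the $n_i$. We have $L=(1-\alpha)\Id+\alpha G$, where $G$ is a composition of two relaxed projectors onto subspaces. Thus $\|G\|\leq1$, and $\Id+L$ is invertible. The point $\bs z:=-(\Id+L)^{-1}\bs t$ satisfies
\begin{equation}\label{eq:cycle}
T_1\bs z=-\bs z,\qquad T_{-1}(-\bs z)=\bs z.
\end{equation}
When $T_s\bs x$ is evaluated, the $\ell$th projector is applied to a point $\zeta(\bs x)$ that is linear in $\bs x$ and independent of $s$. Put $\beta:=\langle n_\ell,\zeta(\bs z)\rangle$, a continuous function of the $n_i$.

We compute $\beta$ when all $n_i$ equal the same vector $e$. On $(\R e)^m$, the map $L$ is then multiplication by $\omega:=1-\alpha+\alpha(1-\lambda)(1-\mu)>-1$. If $\ell<r$, then $\bs t$ has $\alpha\mu e$ in position $\ell$ and zeros elsewhere, and $\zeta(\bs z)=(1-\lambda)z_\ell$. If $\ell=r$, then $\bs t=\alpha\lambda(1-\mu)\bs j(e)$, and $\zeta(\bs z)$ is the mean of $\bs z$. As $\bs z=-\bs t/(1+\omega)$, we get, respectively,
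\[
\beta=\frac{\alpha\mu(\lambda-1)}{1+\omega}>0\qquad\text{and}\qquad\beta=\frac{\alpha\lambda(\mu-1)}{1+\omega}>0.
\]
By continuity, we can fix \emph{linearly independent} $n_1,\ldots,n_r$ for which $\beta>0$. Set $R:=4\beta+3$ and
\[
S:=\{0\}\cup\{2^k(R\pm1):k\in\mathbb Z\},\qquad C_\ell:=\{x:\langle n_\ell,x\rangle\in S\},\qquad C_i:=n_i^\perp\quad(i\neq\ell).
\]
These sets are closed and $N_{C_i}(0)\subseteq\R n_i$ for all $i$, so the family is strongly regular at $0$.

Every point of $S$ other than $R\pm1$ is at most $(R+1)/2$ or at least $2(R-1)$. It is therefore at distance at least $\beta+1$ from both $R+\beta$ and $R-\beta$. Since $|\beta-1|<\beta+1$, it follows that $P_S(R\pm\beta)=\{R\pm1\}$, with matching signs.

Choose $g$ with $\langle n_\ell,g\rangle=R$ and $\langle n_i,g\rangle=0$ for $i\neq\ell$. Translation by $g$ preserves $C_i$ for $i\neq\ell$. At the iterate $\bs j(g)\pm\bs z$, the projector $P_{C_\ell}$ is thus applied to $g\pm\zeta(\bs z)$. At that point it agrees with the projector onto $g+n_\ell^\perp\pm n_\ell$. By \eqref{eq:cycle}, the algorithm interchanges $\bs j(g)+\bs z$ and $\bs j(g)-\bs z$, and these points differ because $\beta>0$. All the sets are invariant under multiplication by powers of $2$, so the orbit can be scaled into any neighborhood of $0$.

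\smallskip
\emph{Case 2: $\ell<r$ and $\lambda=1$.} Let $\X=\R^3$, $\beta:=\alpha/(2-\alpha)\in{]0,1[}$ and $S:=\{0\}\cup\{2^k:k\in\mathbb Z\}$. Define
\[
C_r:=\{\xi:\xi_2\leq-\beta|\xi_1|\},\qquad C_\ell:=\{\xi:\xi_3\in S,\ |\xi_1|+\xi_2\geq\xi_3/2\},
\]
and let the other sets be $\R^3$. Then $N_{C_r}(0)=\{n:|n_1|\leq\beta n_2,\ n_3=0\}$.

The set $C_\ell$ is the union of the half-planes $\{\xi:\xi_3=s,\ \pm\xi_1+\xi_2\geq s/2\}$ with $s\in S$. A point $c\in P_{C_\ell}(x)$ is also the projection of $x$ onto one of them, so $n=x-c$ satisfies $n_2=-|n_1|$. This equation passes to every $n\in N_{C_\ell}(0)$. If also $-n\in N_{C_r}(0)$, then $|n_1|\leq\beta|n_1|$ and $n_3=0$, whence $n=0$. So the family is strongly regular at $0$.

Let $p:=(0,0,4)$. Then $P_{C_\ell}(p)=\{p+(\pm1,1,0)\}$, since the planes $\xi_3=s$ with $s\in S\setminus\{4\}$ are at distance at least $2$ from $p$. Consider
\[
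x_{\ell,k}:=p+\mu\big((-1)^{k+1}\beta,1,0\big),\qquad x_{i,k}:=p\quad(i<r,\ i\neq\ell).
\]
The mean of these points lies in $p+N_{C_r}(0)=p+N_{C_r}(p)$. Hence $p_k=p$ and $y_{i,k}=p$ for all $i$. Select $b_{\ell,k}:=p+((-1)^k,1,0)$. Since $\alpha-(1-\alpha)\beta=\beta$, the update \eqref{eq:alg} returns $x_{\ell,k+1}$ and leaves the other coordinates at $p$. This is a nonconstant $2$-periodic orbit, and it can be scaled as in Case~1.
\end{proof}

\section{Conclusions}\label{sec:conc}

The product space reformulation with reduced dimension neither loses nor creates super-regularity, linear regularity, intrinsic regularity or strong regularity. Its angle has an exact expression in terms of the original normal cones. For strongly regular families of super-regular sets, this gives the local rate of reduced averaged projections and measures the effect of the coordinator. For the parallel gDR algorithm, Theorems~\ref{th:conv} and~\ref{th:sharp} identify the sets that must be super-regular for each value of $(\lambda,\mu,\alpha)$.

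Two questions remain. We have not determined the best rates in Theorem~\ref{th:conv}. Also, the orbit in the boundary case $\lambda=1$ alternates between two nearest points of the same point, and we do not know whether a fixed tie-breaking rule restores convergence there.

\end{document}
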